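# The Price of Safely Learning Auctions: Asymptotically Exact Limits for Regularized Testable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much revenue can a seller be promised when her bidders are only close to regular? In the regularized testable learning framework of Kher & Zampetakis (2025), a learner competes with the optimal revenue of every regular distribution within Kolmogorov-Smirnov distance $\alpha$ of the input. For one item and $n$ independent bidders, they obtain a $1-O(\sqrt{n\alpha})$ fraction of this benchmark and ask for a tight multi-bidder lower bound. We show that the best possible fraction lies between $(1-2\sqrt\alpha)\,r(n\alpha)$ and $r(n\alpha)^{1-1/n}$, where $r=r(\rho)$ solves

$$r=\int_0^{\ln(1/r)}\frac{\rho\,e^{-s}}{(s+\rho)^2}\,ds .$$

This determines both the fraction and the loss up to a factor $1+o(1)$ as $n\to\infty$ and $\alpha\to0$, at any relative rate. We also give: 1) the exact robust Bulow-Klemperer constant for i.i.d. bidders, for every $n$ and $\alpha$, 2) an anonymous reserve price guarantee of $(1-2\sqrt\alpha)/(n\alpha+7)$, and 3) bounds for every matroid, tight up to constants for $\alpha\le1/16$, in which the density of the matroid replaces $n$.

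## 1. Introduction

Guarantees for learning algorithms often rest on distributional assumptions that cannot be checked. Testable learning (Rubinfeld & Vasilyan, 2023) pairs the learner with a tester. The tester must accept when the assumption holds, and the learner must succeed when the tester accepts.

In auction theory the standard assumption is Myerson's regularity. Kher & Zampetakis (2025) showed that it cannot be treated in this way, because a tail that never appears in the samples may carry almost all of the optimal revenue. They proposed a *regularized* benchmark instead. The mechanism is run on the input distribution, and it is compared with the optimal revenue of any regular distribution whose marginals are within Kolmogorov-Smirnov (KS) distance $\alpha$ of the input's marginals.

They prove guarantees against this benchmark for learned auctions, for the Vickrey auction with an extra bidder, and for anonymous reserve prices. All three lose a factor $1-O(\sqrt{n\alpha})$, so all three say nothing once $n\alpha$ exceeds a constant. Their lower bound is for one bidder. This leaves the following question.

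> *Question: With $n$ bidders, what is the **best** guarantee that any tester-learner pair can give against the regularized benchmark?*

**Our Contribution.** We answer this question asymptotically exactly, for every value of $n\alpha$. We construct a market with one bidder of known value and $n-1$ heavy-tailed bidders whose top $\alpha$ quantiles are missing. We then prove that no other market is asymptotically worse. The proof reduces an arbitrary market to a one-dimensional variational problem, which we solve with an explicit potential function.

### 1.1. Our Results

Bidders are independent throughout. Results (1)–(3) concern a single item.

**(1) Learning Revenue-Optimal Mechanisms (Theorems 4 and 8).** No tester-learner pair guarantees more than an $r(n\alpha)^{1-1/n}$ fraction of the benchmark, however many samples it takes. Conversely, for $\alpha<1/9$ and $\epsilon\in(0,1]$, a pair with $O(\log(2n/\delta)/(\epsilon\alpha)^2)$ samples guarantees $(1-3\sqrt\alpha)\,r(n\alpha)^{1+\epsilon}$ with probability $1-\delta$. The curve satisfies

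$$r(\rho)=1-(1+o(1))\sqrt\rho\quad(\rho\to0),\qquad r(\rho)=\frac1{\rho+3+o(1)}\quad(\rho\to\infty).$$

Numerically, $r(0.01)\approx0.90$ and $r(1)\approx0.36$.

**(2) Competition vs Optimality (Theorem 9).** For i.i.d. bidders we find the exact constant in the robust Bulow-Klemperer theorem, for every $n$ and $\alpha$. For $n\alpha\le1/2$ the loss is $\Theta(n\alpha\ln\frac1{n\alpha})$. This improves the earlier $O(\sqrt{n\alpha})$ almost quadratically.

**(3) Anonymous Price Auctions (Theorem 10).** The best anonymous reserve earns at least a $(1-2\sqrt\alpha)/(n\alpha+7)$ fraction of the benchmark. No mechanism guarantees more than $1/((n-1)\alpha+1)$. So when $\alpha\to0$ and $n\alpha\to\infty$, anonymous reserves have the asymptotically optimal guarantee.

**(4) Matroid Constraints (Theorem 11).** For every loopless matroid of density $\kappa$ and every $\alpha\le1/16$, the best approximation factor is $1+\Theta(\sqrt{\kappa\alpha}+\kappa\alpha)$. With $k\le n$ identical items, for example, $\kappa=n/k$.

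**Novelty of Results.** The order $\sqrt{n\alpha}$ of the loss for small $n\alpha$ can already be deduced from Guo et al. (2021), as explained below. To our knowledge, the curve $r$, its leading constant, the guarantees for large $n\alpha$, and results (2)–(4) are new.

### 1.2. Related Works

We discuss three lines of work.

**Sample complexity of learning optimal auctions.** This topic begins with Cole & Roughgarden (2014). Our learner is the dominated empirical auction of Roughgarden & Schrijvers (2016) and Guo et al. (2019), and only its analysis is new.

**Robust and testable learning.** Besides Kher & Zampetakis (2025), the closest work is Guo et al. (2021). There the learner sees a perturbed distribution but is evaluated on the regular one. They prove a guarantee of $1-5\sqrt{n\alpha}$ and an impossibility bound of $1-\Omega(\sqrt{n\alpha})$. A regularized guarantee at radius $2\alpha$ yields the same guarantee in their model at radius $\alpha$: shift the observed distribution down and apply Theorem 2. Their impossibility bound therefore transfers to our setting, with an unspecified constant. Their hard instances, which follow Guo et al. (2019), also set a point mass against many rarely competitive bidders.

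**Simple versus optimal auctions.** We use the theorems of Bulow & Klemperer (1996) and Alaei et al. (2019). Pairing a point mass with an equal-revenue tail goes back to Hartline & Roughgarden (2009). Worst cases made of many small bidders appear in the tight analyses of Alaei et al. (2019) and Jin et al. (2019). Sivan & Syrgkanis (2013) and Feng & Jin (2024) extend Bulow-Klemperer results to structured irregular families, rather than to KS neighborhoods. Inequality (1) below is the inscribed triangle property of Hartline & Roughgarden (2014), which Feng & Jin call quasi-regularity.

## 2. Preliminaries

### 2.1. Auction Model

Bidder $i\in[n]$ draws a nonnegative value from $D_i$, and $\mathbf D=\prod_iD_i$. Mechanisms may be randomized, and they are dominant strategy incentive compatible and individually rational. We write $Rev(M,\mathbf D)$ for expected revenue and $OPT(\mathbf D)$ for its supremum over $M$. A subscript gives the number of i.i.d. bidders.

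The set of winners must be independent in a loopless matroid with rank function $\mathrm{rk}$. Unless a matroid is mentioned, there is one item, so $\mathrm{rk}(S)=\min(|S|,1)$. We write $VA$ for the Vickrey auction and $APA(p)$ for the second-price auction with anonymous reserve $p$.

### 2.2. Revenue-Optimal Auctions

For $V\sim D$, let $q(p)=\Pr[V\ge p]$. For $u\in(0,1]$, let $v(u)=\sup\{p:q(p)\ge u\}$. The *revenue curve* is $R(u)=u\,v(u)$.

**Definition 1 (Regularity).** *$D$ is regular if $R$ is concave. A product distribution is regular if all its marginals are.*

For a positive density on an interval, this is Myerson's condition. Concavity and $R(1)\ge0$ imply that $R(u)/(1-u)$ is non-decreasing. In particular,

$$R(y)\ge(1-y)R(u)\qquad\text{for }u\le y.\tag{1}$$

For bounded $D$, set $R(0)=0$ and define the monopoly profit at cost $t\ge0$ by

$$\pi(t)=\sup_{p\ge t}\,(p-t)q(p)=\max_{u\in[0,1]}\big(R(u)-tu\big).$$

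Let $x(t)$ be the smallest maximizer $u$. It equals the probability that the ironed virtual value exceeds $t$. It is non-increasing and right-continuous, and $\pi(t)=\int_t^\infty x$.

Optimal revenue equals the expected maximum ironed virtual surplus. By the greedy algorithm, this takes the following form.

**Theorem 1 (Myerson, 1981).** *Let $\mathbf D$ be bounded, and let $S_t$ contain each $i$ independently with probability $x_i(t)$. Then $OPT(\mathbf D)=\int_0^\infty\mathbb E[\mathrm{rk}(S_t)]\,dt$. For one item, the integrand is $1-\prod_i(1-x_i(t))$.*

### 2.3. Revenue Monotonicity

Write $\mathbf D\succeq\mathbf D'$ for first-order stochastic dominance in every coordinate, and $M_{\mathbf D'}$ for Myerson's auction for $\mathbf D'$.

**Theorem 2 (Strong Revenue Monotonicity; Devanur et al., 2016).** *Under a matroid constraint, if $\mathbf D'$ is bounded and $\mathbf D\succeq\mathbf D'$, then $Rev(M_{\mathbf D'},\mathbf D)\ge OPT(\mathbf D')$.*

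The revenues of $VA$ and $APA(p)$ are monotone as well, since they are non-decreasing in every bid.

### 2.4. Probability Metrics

The KS distance is the supremum distance between two cdfs. Two product distributions are *$\alpha$-close* if corresponding marginals are within KS distance $\alpha$. We assume $\alpha\in(0,1)$ and write $z_+=\max(z,0)$.

**Definition 2 (Shift).** *$\mathrm{Sh}_\alpha D$ is the distribution with sale probability $(q(p)-\alpha)_+$ at each price $p>0$. Product distributions are shifted coordinate by coordinate.*

The shift moves the top $\alpha$ mass to zero, so it is $\alpha$-close to $D$. Its revenue curve is

$$\tilde R(u)=\frac{u}{u+\alpha}\,R(u+\alpha)\quad\text{for }u\le1-\alpha,\tag{2}$$

and zero afterwards. If $\mathbf D$ is $\alpha$-close to $\mathbf D'$, then $\mathbf D\succeq\mathrm{Sh}_\alpha\mathbf D'$.

## 3. The Limit of Regularized Testable Learning

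### 3.1. The Framework

**Definition 3 (Regularized Tester-Learner Pair; Kher & Zampetakis, 2025).** *A pair has guarantee $\lambda$ and failure probability $\delta\in(0,1)$ if the following hold for every product distribution $\mathbf D$.*

- *Soundness: If the tester accepts with probability at least $1-\delta$, then with probability at least $1-\delta$ the learned mechanism satisfies $Rev(M,\mathbf D)\ge\lambda\,OPT(\mathbf D')$ for all regular $\mathbf D'$ that are $\alpha$-close to $\mathbf D$.*
- *Completeness: If some regular $\mathbf D'$ is $\alpha$-close to $\mathbf D$, then the tester accepts with probability at least $1-\delta$.*

Define

$$\Gamma(n,\alpha)=\inf\frac{OPT(\mathbf D)}{OPT(\mathbf D')},$$

where the infimum is over $\alpha$-close pairs with $\mathbf D'$ regular and $OPT(\mathbf D')>0$. Completeness forces the tester to accept every such $\mathbf D$. Hence every guarantee satisfies $\lambda\le\Gamma(n,\alpha)$, whatever the number of samples.

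### 3.2. The Optimal Guarantee

**Definition 4 (The Curve).** *For $\rho>0$, let $T=T(\rho)>0$ solve*

$$\int_0^T\frac{\rho\,e^{-s}}{(s+\rho)^2}\,ds=e^{-T},\tag{3}$$

*and let $r(\rho)=e^{-T}$.*

**Lemma 3.** *Equation (3) has a unique solution, and the following hold.*

*(a) $r(\lambda\rho)\le r(\rho)^\lambda$ for $0<\lambda\le1$, and $r(\lambda\rho)\ge r(\rho)^\lambda$ for $\lambda\ge1$.*

*(b) Let $J(s)=\int_0^s\frac{ue^{-u}}{u+\rho}\,du$. Then $J(T)=\frac{\rho\,r(\rho)}{T+\rho}$, and $J(s)\le\min\{se^{-s},r(\rho)\}$ for $s\in[0,T]$.*

*(c) $r(\rho)\le1/(1+\rho)$. Moreover, $1-r(\rho)\sim\sqrt\rho$ as $\rho\to0$, and $1/r(\rho)=\rho+3+o(1)$ as $\rho\to\infty$.*

We can now state the main theorem.

**Theorem 4.** *For one item, every $n\ge2$ and every $\alpha\in(0,1)$,*

$$(1-2\sqrt\alpha)\,r(n\alpha)\;\le\;\Gamma(n,\alpha)\;\le\;r((n-1)\alpha)\;\le\;r(n\alpha)^{1-1/n}.$$

*Consequently, with absolute implied constants,*

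$$\Gamma(n,\alpha)=\big(1+O(\sqrt\alpha)\big)\,r(n\alpha),\qquad 1-\Gamma(n,\alpha)=\big(1+O(1/\sqrt n)\big)\big(1-r(n\alpha)\big).$$

The three inequalities are Theorem 5, Theorem 12 and Lemma 3(a). Appendix A proves Lemma 3 and the two consequences.

## 4. Regularized Testable Learning for Optimal Auctions

### 4.1. The Revenue That Survives a Shift

**Theorem 5.** *For one item, if $\mathbf D'$ is regular and $\mathbf D\succeq\mathrm{Sh}_\alpha\mathbf D'$, then*

$$OPT(\mathbf D)\ge(1-2\sqrt\alpha)\,r(n\alpha)\,OPT(\mathbf D').$$

The seller can respond to the shift by capping prices at some level $P$. This limits the revenue lost with the missing mass. In exchange, the item is sold more often, which displaces other bidders. The next definition records this trade-off as a linear inequality.

**Definition 5 (Admissible Pair).** *A profile is a bounded, non-increasing, right-continuous, compactly supported function $X:[0,\infty)\to[0,\infty)$. A pair of profiles $(X,\tilde X)$ is $\rho$-admissible if $\Pi(t)=\int_t^\infty X$ and $\tilde\Pi(t)=\int_t^\infty\tilde X$ satisfy*

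$$\tilde\Pi(t)\ge\Pi(t)-\frac tP\,\Pi(P)-\rho\,(P-t)\qquad\text{for all }P>0,\ t\in[0,P].\tag{4}$$

For $z\in\mathbb R_{\ge0}^n$, let $f(z)=\mathbb E[\mathrm{rk}(S)]$, where $S$ contains each $i$ independently with probability $1-e^{-z_i}$. For one item, $f(z)=1-e^{-\sum_iz_i}$.

**Lemma 6 (Reduction to Profiles).** *Let $\mathbf D'$ be bounded and regular. There are $\alpha$-admissible pairs $(X_i,\tilde X_i)$, $i\in[n]$, such that under every matroid constraint*

$$\int_0^\infty f(\tilde X_1,\dots,\tilde X_n)\,dt=OPT(\mathrm{Sh}_\alpha\mathbf D'),\qquad\int_0^\infty f(X_1,\dots,X_n)\,dt\ge(1-2\sqrt\alpha)\,OPT(\mathbf D').$$

**Lemma 7 (Variational Inequality).** *Every $\rho$-admissible pair satisfies*

$$\int_0^\infty\big(1-e^{-\tilde X}\big)\,dt\ge r(\rho)\int_0^\infty\big(1-e^{-X}\big)\,dt.$$

Because (4) is linear, it can be summed over the bidders, and the two lemmas combine to give Theorem 5. The proofs are in Appendices B and C.

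### 4.2. The Tester-Learner Pair

> **Algorithm 1** Regularized Tester and Learner
>
> **Require:** $m$ samples from $\mathbf D$, and parameters $\alpha,\epsilon$
>
> 1: Let $\mathbf E$ be the product of the empirical marginals, and let $\gamma=\epsilon\alpha/2$.
>
> 2: **Tester:** return YES if and only if $\mathbf E$ is $(\alpha+\gamma)$-close to a regular product distribution.
>
> 3: **Learner:** return Myerson's auction for $\mathrm{Sh}_\gamma\mathbf E$.

**Theorem 8.** *Let $\alpha<1/9$, $\epsilon\in(0,1]$ and $m\ge2\ln(2n/\delta)/(\epsilon\alpha)^2$. For one item, Algorithm 1 has guarantee $(1-3\sqrt\alpha)\,r(n\alpha)^{1+\epsilon}$ and failure probability $\delta$.*

*Proof.* By the DKW inequality (Massart, 1990) and a union bound, $\mathbf E$ is $\gamma$-close to $\mathbf D$ except with probability $2ne^{-2m\gamma^2}\le\delta$. Assume this event, and let $\mathbf D'$ be any regular distribution that is $\alpha$-close to $\mathbf D$. Then the tester accepts, and

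$$\mathbf D\succeq\mathrm{Sh}_\gamma\mathbf E\succeq\mathrm{Sh}_{(1+\epsilon)\alpha}\mathbf D'.$$

Theorems 2 and 5 give

$$Rev(M,\mathbf D)\ge OPT(\mathrm{Sh}_\gamma\mathbf E)\ge(1-2\sqrt{2\alpha})\,r((1+\epsilon)n\alpha)\,OPT(\mathbf D').$$

Now apply Lemma 3(a). If no such $\mathbf D'$ exists, both conditions of Definition 3 hold vacuously. $\square$

## 5. An Exact Robust Bulow-Klemperer Theorem

Bulow & Klemperer (1996) proved that $Rev_{n+1}(VA,D')\ge OPT_n(D')$ for regular $D'$. The following theorem says exactly how much of this survives a perturbation. Its proof is in Appendix D.

**Theorem 9.** *For $n\ge1$ and $\alpha\in(0,1)$, let*

$$\beta_n(\alpha)=1-\alpha^{n+1}-(n+1)\,\alpha\int_0^{1-\alpha}\frac{(1-u)^{n-1}}{u+\alpha}\,du.$$

*If $D$ is within KS distance $\alpha$ of a regular $D'$, then for i.i.d. bidders*

$$Rev_{n+1}(VA,D)\ge\beta_n(\alpha)\,OPT_n(D').$$

*Equality holds when $D'$ has cdf $p/(1+p)$ and $D=\mathrm{Sh}_\alpha D'$. For $n\alpha\le1/2$, we have $1-\beta_n(\alpha)=\Theta(n\alpha\ln\frac1{n\alpha})$.*

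## 6. The Anonymous Price Auction

For small $n\alpha$, Kher & Zampetakis (2025) show that an anonymous reserve earns nearly $1/e$ of the benchmark. The next bound is weaker in that range, but it holds for all $n\alpha$. Its proof is in Appendix E.

**Theorem 10.** *For one item, if $\mathbf D$ is $\alpha$-close to a regular $\mathbf D'$, then*

$$\sup_pRev(APA(p),\mathbf D)\ge\frac{1-2\sqrt\alpha}{n\alpha+7}\,OPT(\mathbf D').$$

Theorem 4 and Lemma 3(c) give $\Gamma(n,\alpha)\le1/((n-1)\alpha+1)$. So as $n\to\infty$ with $n\alpha=\rho$ fixed, the worst-case approximation factor of anonymous reserves is asymptotically between $\rho+1$ and $\rho+7$.

## 7. Matroid Constraints

The *density* of a loopless matroid $\mathcal M$ is $\kappa=\max_{S\ne\emptyset}|S|/\mathrm{rk}(S)$. Define $\Gamma(\mathcal M,\alpha)$ as in Section 3.1, with both optima taken under the constraint $\mathcal M$.

**Theorem 11.** *For every loopless matroid of density $\kappa$, with $\rho=(\kappa-1)\alpha$,*

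$$\frac{1-2\sqrt\alpha}{(1+\sqrt{\kappa\alpha})^2}\;\le\;\Gamma(\mathcal M,\alpha)\;\le\;\frac1{1+\rho/2+\sqrt{\rho+\rho^2/4}}.$$

*For $\alpha\le1/16$, we have $1/\Gamma(\mathcal M,\alpha)=1+\Theta(\sqrt{\kappa\alpha}+\kappa\alpha)$ with absolute constants.*

The proof is in Appendix F. By the argument of Theorem 8, Algorithm 1 attains the left-hand side with $(1+\epsilon)\alpha$ in place of $\alpha$.

## 8. Information-Theoretic Lower Bound

For $w>0$, let $H_w$ be the distribution with $q(p)=w/(w+p)$. It is regular, with $R(u)=w(1-u)$. As the posted price grows, revenue tends to $w$ while the probability of sale tends to zero. Such a bidder therefore yields revenue without displacing anyone. After a shift, (2) gives

$$\tilde R(u)=w\Big(\frac u{u+\alpha}-u\Big)\qquad\text{for }u\le1-\alpha,\tag{5}$$

and revenue can be collected only by taking the item away from other bidders.

**Theorem 12.** *Let $k=n-1\ge1$, $\rho=k\alpha$ and $b=\rho/(T(\rho)+\rho)^2$. Let $\mathbf D'$ consist of $k$ copies of $H_{1/k}$ and a point mass at $b$. Obtain $\mathbf D$ by shifting the $k$ copies by $\alpha$. Then every single-item mechanism $M$ satisfies*

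$$Rev(M,\mathbf D)\le r(\rho)\,OPT(\mathbf D').$$

The proof is in Appendix G. The bound holds even for a seller who knows $\mathbf D$, and corresponding marginals are within $\alpha$ in total variation as well. Replacing the point mass by a narrow uniform distribution just below $b$ changes the ratio arbitrarily little. The bound on $\Gamma$ therefore also holds if regular distributions are required to have densities.

## 9. Conclusion

For one item and independent bidders, the best regularized guarantee is asymptotically $r(n\alpha)$, and the dominated empirical auction approaches it. For i.i.d. bidders, the Bulow-Klemperer theorem is substantially more robust than the general $\sqrt{n\alpha}$ bound suggests.

Three questions remain. First, we do not determine $\Gamma(n,\alpha)$ exactly for fixed $n$. Second, we do not know whether every matroid admits the guarantee $(1-O(\sqrt\alpha))\,r(\kappa\alpha)$. Third, we have not tried to minimize the number of samples needed to approach the curve.

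## Impact Statement

These results concern the mathematical limits of a learning framework. We foresee no specific societal effects beyond those of auction theory in general.

# Appendix: Missing Proofs

Throughout, $\eta=\sqrt\alpha$ and $c=(1-\eta)^2$. Note that

$$(1-\alpha)c\ge c-\eta^2=1-2\sqrt\alpha.\tag{6}$$

The symbols $q,v,R,\pi,x$ refer to the regular distribution, and tildes refer to its shift.

**Reduction to bounded values.** In the revenue guarantees of Theorems 5, 9, 10 and 11, we may assume that $\mathbf D'$ is bounded and $\mathbf D=\mathrm{Sh}_\alpha\mathbf D'$. To see this, let $\mathbf D'_C$ cap all values at $C$. Its revenue curves are $\min(R_i(u),Cu)$, so it is regular, and $\mathbf D\succeq\mathrm{Sh}_\alpha\mathbf D'_C$.

By the payment identity, we may take payments to be nonnegative. Restricting the revenue of any mechanism to the event that all values are below $C$, monotone convergence gives $OPT(\mathbf D')\le\sup_COPT(\mathbf D'_C)$. The reduction now follows from Section 2.3.

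## A. Proof of Lemma 3 and the Consequences in Theorem 4

**Part (a).** Put $\theta=T/\rho$ and $s=\rho z$. Equation (3) becomes

$$\int_0^\theta\frac{e^{\rho(\theta-z)}}{(1+z)^2}\,dz=1.$$

The left side increases continuously from $0$ to $\infty$ in $\theta$, and it increases in $\rho$. So the solution is unique and $T(\rho)/\rho$ is decreasing. This is (a).

**Part (b).** Integration by parts writes the left side of (3) as $\frac{T}{T+\rho}e^{-T}+J(T)$. Hence $J(T)=\rho r/(T+\rho)$, and $J(s)\le J(T)<r$ on $[0,T]$.

Let $d(s)=se^{-s}-J(s)$. Then $d(0)=0$ and

$$d'(s)=e^{-s}\Big(\frac\rho{s+\rho}-s\Big),$$

so $d$ first increases and then decreases. It therefore suffices to show that $d(T)\ge0$. The formula for $J(T)$ gives $d(T)=-d'(T)$. If $d(T)<0$, then $d'(T)>0$, so $d$ increases on all of $[0,T]$ and $d(T)>0$. This is a contradiction, and (b) follows.

We also obtain $d'(T)\le0$, which says $T(T+\rho)\ge\rho$. Hence

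$$T+\rho\ge\sqrt\rho.\tag{7}$$

**Part (c).** By (3),

$$\rho r=\int_0^Te^{-s}(1+s/\rho)^{-2}\,ds\le1-r,$$

so $r\le1/(1+\rho)$.

As $\rho\to\infty$, this forces $T\to\infty$. Using $1-2z\le(1+z)^{-2}\le1-2z+3z^2$ for $z\ge0$, we get $\rho r=1-r-(2+o(1))/\rho$. This rearranges to $1/r=\rho+3+o(1)$.

As $\rho\to0$, (7) gives $T\ge(1-o(1))\sqrt\rho$, so $T/\rho\to\infty$. Then

$$\frac\rho T\ge e^TJ(T)\ge\int_0^T\frac u{u+\rho}\,du=T-\rho\ln(1+T/\rho)=(1-o(1))\,T.$$

Thus $1-r\sim T\sim\sqrt\rho$. $\square$

**The consequences in Theorem 4.** Let $\rho=n\alpha$ and $r=r(\rho)$. By (a) and (c), $r^{-1/n}\le1/r(\alpha)=1+O(\sqrt\alpha)$. This gives the first consequence.

For the second, (c) and (7) give $(1-r)/r=e^T-1\ge\max(T,\rho)\ge\sqrt\rho/2$. Hence

$$1-\Gamma\le1-r+2\sqrt\alpha\,r\le(1+4/\sqrt n)(1-r).$$

In the other direction, concavity of $z\mapsto z^{1-1/n}$ gives $1-\Gamma\ge1-r^{1-1/n}\ge(1-1/n)(1-r)$. $\square$

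## B. Proof of Lemma 6

Fix one bounded regular bidder. Scaling her values by $c$ gives the functions

$$\hat x(t)=x(t/c),\qquad\hat\pi(t)=\max_u\big(cR(u)-tu\big)=\int_t^\infty\hat x.$$

We begin with two claims.

**Claim 13.** *For $P>0$ and $t\in[0,P]$, we have $\tilde\pi(t)\ge\hat\pi(t)-\frac tP\hat\pi(P)-\alpha(P-t)$.*

*Proof.* We may assume $\hat\pi(t)>0$. Let $u>0$ attain it, and set $A=cR(u)$ and $y=A/P$. Since $\hat\pi(P)\ge P(y-u)_+$, it suffices to show that

$$\tilde\pi(t)\ge A-t\max(u,y)-\alpha(P-t).\tag{8}$$

If a price $p\ge t$ has $q(p)\ge z$, then $\tilde\pi(t)\ge(z-\alpha)(p-t)$. There are three cases.

- Suppose $y\le u$. The price $p=A/u=c\,v(u)$ lies in $[t,P]$ and has $q(p)\ge u$. So $\tilde\pi(t)\ge A-tu-\alpha(p-t)$, which implies (8).

- Suppose $u<y\le\eta$. By (1), $R(y)\ge(1-\eta)R(u)\ge A=Py$, so $q(P)\ge y$. Thus $\tilde\pi(t)\ge(y-\alpha)(P-t)$, which is (8).

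- Suppose $y>z$, where $z=\max(u,\eta)$. Then $R(z)\ge(1-\eta)R(u)$, trivially if $z=u$ and by (1) otherwise. By (2) and $\alpha/z\le\eta$,
$$\tilde\pi(t)\ge\tilde R(z-\alpha)-t(z-\alpha)\ge(1-\eta)R(z)-ty\ge A-ty.$$
This also implies (8). $\square$

**Claim 14.** *For all $t\ge0$, we have $(\hat x(t)-\alpha)_+\le\tilde x(t)\le1-\alpha$.*

*Proof.* The upper bound holds because $\tilde R$ vanishes beyond $1-\alpha$. Since $\hat x\le x$, it suffices to show that $\tilde x(t)\ge x(t)-\alpha$ when $x(t)>\alpha$. In that case $\pi(t)>0$, because $0$ is not a maximizer. For $0\le u<x(t)-\alpha$, (2) gives

$$\tilde R(u)-tu=\frac u{u+\alpha}\big(R(u+\alpha)-t(u+\alpha)\big)<\frac{x(t)-\alpha}{x(t)}\,\pi(t).$$

The right side is the value of $\tilde R(u)-tu$ at $u=x(t)-\alpha$. So no smaller $u$ is a maximizer. $\square$

*Proof of Lemma 6.* Let $\ell(z)=-\ln(1-z)$. The function $\xi(z)=\ell(z)-z$ is nonnegative and increasing on $[0,1)$. For each bidder, define the profiles

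$$\tilde X=\ell(\tilde x),\qquad X=\hat x+\xi\big((\hat x-\alpha)_+\big).$$

*Admissibility.* Let $K(t)=\int_t^\infty\xi((\hat x-\alpha)_+)\ge0$. Then $\Pi=\hat\pi+K$, and Claim 14 gives $\tilde\Pi\ge\tilde\pi+K$. Add $K(t)$ to both sides of Claim 13 and use $\hat\pi(P)\le\Pi(P)$. This yields (4) with $\rho=\alpha$.

*The equality.* Since $1-e^{-\tilde X}=\tilde x$, this is Theorem 1.

*The inequality.* We first show that $1-e^{-X}\ge(1-\alpha)\hat x$. Write $z=\hat x(t)$. If $z\le\alpha$, then $X=z$ and $1-e^{-z}\ge z-z^2/2\ge(1-\alpha)z$. If $z>\alpha$, then $X=\alpha+\ell(z-\alpha)$, and we need

$$e^{-\alpha}(1-z+\alpha)\le1-(1-\alpha)z.$$

Both sides are affine in $z$, and the inequality holds at $z=0$ and at $z=1$.

Keeping each element of a set independently with probability $1-\alpha$ preserves at least a $1-\alpha$ fraction of its rank in expectation. Theorem 1, applied to the values scaled by $c$, therefore gives

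$$\int_0^\infty f(X_1,\dots,X_n)\,dt\ge(1-\alpha)\,c\,OPT(\mathbf D').$$

Now apply (6). $\square$

## C. Proof of Lemma 7 and Theorem 5

*Proof of Lemma 7.* Assume $X\not\equiv0$, and write $T=T(\rho)$ and $r=e^{-T}$. Let $L(y)=\int_0^yse^{-s}\,ds$ for $y\ge0$. Extend both $L$ and $J$ by zero to negative arguments.

The function $\zeta(t)=\Pi(t)/t$ is continuous and non-increasing, and it runs from $\infty$ to $0$. Choose $P_0$ with $\zeta(P_0)=T+\rho$. For $t\ge P_0$, put

$$\sigma(t)=\zeta(t)-\rho\le T,\qquad Y(t)=X(t)+\sigma(t).$$

The function $Y$ is non-increasing and eventually negative.

**Step 1: a bound for each cap.** We claim that for all $s,P>0$,

$$\int_0^\infty\min(\tilde X,s)\,dt\ge\int_0^P\min\big(X(t)+\zeta(P)-\rho,\ s\big)\,dt.\tag{9}$$

Let $\tau=\inf\{t\ge0:\tilde X(t)\le s\}$. The left side equals $s\tau+\tilde\Pi(\tau)$. If $\tau\ge P$, this is at least $sP$, and (9) holds. If $\tau<P$, then (4) reads

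$$\tilde\Pi(\tau)\ge\int_\tau^P\big(X(t)+\zeta(P)-\rho\big)\,dt,$$

and (9) holds again.

**Step 2: choosing the cap.** For $s>0$, let $I_s=\{t>P_0:Y(t)\ge s\}$. This set is either empty or a bounded interval with left endpoint $P_0$. Let $|I_s|$ be its length. We claim that

$$\int_0^\infty\min(\tilde X,s)\,dt\ge\int_0^{P_0}\min(X+T,s)\,dt+s\,|I_s|.\tag{10}$$

If $I_s$ is empty, take $P=P_0$ in (9). Otherwise, for every $P\in I_s$ the integrand on the right of (9) is identically $s$. Letting $P\to\sup I_s$ gives the lower bound $s(P_0+|I_s|)$, which implies (10).

Multiply (10) by $e^{-s}$ and integrate over $s>0$. Since $\int_0^\infty\min(z,s)e^{-s}\,ds=1-e^{-z}$ for $z\ge0$, we obtain

$$\int_0^\infty(1-e^{-\tilde X})\,dt\ge\int_0^{P_0}(1-re^{-X})\,dt+\int_{P_0}^\infty L(Y)\,dt.$$

Subtract $r\int_0^\infty(1-e^{-X})\,dt$ from both sides. It remains to prove that

$$(1-r)P_0+\int_{P_0}^\infty\Big[L(X+\sigma)-r(1-e^{-X})\Big]\,dt\ge0.\tag{11}$$

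**Step 3: a pointwise inequality.** We claim that for all real $\sigma\le T$ and $z\ge0$,

$$L(z+\sigma)-r(1-e^{-z})\ge L(\sigma)+z\,\big(J(\sigma)-r\big).\tag{12}$$

Equality holds at $z=0$. The derivative in $z$ of the left side minus the right side is

$$L'(z+\sigma)+r(1-e^{-z})-J(\sigma).$$

If $\sigma\le0$, this is nonnegative because $J(\sigma)=0$. If $0<\sigma\le T$, it is at least

$$e^{-z}\cdot\sigma e^{-\sigma}+(1-e^{-z})\cdot r-J(\sigma).$$

By Lemma 3(b), both $\sigma e^{-\sigma}$ and $r$ are at least $J(\sigma)$. So the derivative is nonnegative in this case too, which proves (12).

**Step 4: the potential.** Define

$$\Phi(z)=z\,\big(J(z-\rho)-r\big)-L(z-\rho).$$

Since $zJ'(z-\rho)=L'(z-\rho)$, we have $\Phi'(z)=J(z-\rho)-r$. The function $\zeta$ is Lipschitz on $[P_0,\infty)$, with $t\zeta'=-X-\zeta$ almost everywhere. Hence

$$-\frac d{dt}\big[t\,\Phi(\zeta(t))\big]=(X+\zeta)\,\Phi'(\zeta)-\Phi(\zeta)=L(\sigma)+X\,\big(J(\sigma)-r\big).$$

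This is the right side of (12) at $z=X(t)$. For large $t$ we have $\Phi(\zeta(t))=\Phi(0)=0$. So the integral in (11) is at least $P_0\,\Phi(T+\rho)$.

Finally, Lemma 3(b) and $L(T)=1-r(1+T)$ give

$$\Phi(T+\rho)=\rho r-(T+\rho)r-1+r(1+T)=r-1.$$

This proves (11). $\square$

*Proof of Theorem 5.* Assume that $\mathbf D'$ is bounded and $\mathbf D=\mathrm{Sh}_\alpha\mathbf D'$. Take the pairs from Lemma 6, and let $X=\sum_iX_i$ and $\tilde X=\sum_i\tilde X_i$. Summing (4) shows that $(X,\tilde X)$ is $n\alpha$-admissible. By Lemmas 6 and 7,

$$OPT(\mathbf D)=\int_0^\infty(1-e^{-\tilde X})\,dt\ge r(n\alpha)\int_0^\infty(1-e^{-X})\,dt\ge(1-2\sqrt\alpha)\,r(n\alpha)\,OPT(\mathbf D').\qquad\square$$

## D. Proof of the Robust Bulow-Klemperer Theorem

*Proof of Theorem 9.* We may assume $D=\mathrm{Sh}_\alpha D'$. The second smallest of $n+1$ uniform quantiles has density $n(n+1)u(1-u)^{n-1}$. Therefore

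$$Rev_{n+1}(VA,D)=n(n+1)\int_\alpha^1R(u)\Big(1-\frac\alpha u\Big)(1-u+\alpha)^{n-1}\,du.$$

Let $U$ have density $(n+1)(1-u)^n$ on $(0,1)$, and define

$$a(u)=\frac{R(u)}{1-u},\qquad h(u)=\Big(1-\frac\alpha u\Big)_+\Big(1+\frac\alpha{1-u}\Big)^{n-1}.$$

Then

$$Rev_{n+1}(VA,D)=n\,\mathbb E[a(U)h(U)],\qquad Rev_{n+1}(VA,D')=n\,\mathbb E[a(U)].$$

Both $a$ and $h$ are nonnegative and non-decreasing. Chebyshev's association inequality and the Bulow-Klemperer theorem give

$$Rev_{n+1}(VA,D)\ge\mathbb E[h(U)]\;Rev_{n+1}(VA,D')\ge\mathbb E[h(U)]\;OPT_n(D').$$

Replacing $u$ by $u+\alpha$ in the integral shows that

$$\mathbb E[h(U)]=(n+1)\int_0^{1-\alpha}\Big(1-u-\frac\alpha{u+\alpha}\Big)(1-u)^{n-1}\,du=\beta_n(\alpha).$$

For $D'=H_1$ we have $a\equiv1$, so the Vickrey revenue on $D$ is $n\beta_n(\alpha)$. Offering a very high price to each bidder in turn shows that $OPT_n(H_1)\ge n$. So equality holds.

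For the asymptotics, let $n\alpha\le1/2$ and split the integral in the definition of $\beta_n$ at $u=1/(2n)$. On the first part, $(1-u)^{n-1}\in[1/2,1]$, so that part is $\Theta(\ln(1+\frac1{2n\alpha}))$. The second part is at most $2$. Since $\alpha^{n+1}\le\alpha$, the estimate follows. $\square$

## E. Proof for the Anonymous Price Auction

We use the theorem of Alaei et al. (2019): for independent bidders with concave revenue curves, the best anonymous posted price earns at least $OPT/e$.

*Proof of Theorem 10.* Assume that $\mathbf D'$ is bounded and $\mathbf D=\mathrm{Sh}_\alpha\mathbf D'$. Define

$$A=\sup_pRev(APA(p),\mathbf D),\qquad m_i(P)=\sup_{p>P}\,p\,\tilde q_i(p).$$

**Step 1.** We show that $c\,\pi_i(P)\le m_i(P)+\alpha P$ for all $P\ge0$. Drop the index and assume $\pi(P)>0$. A maximizer $u$ then has $v(u)>P$.

Let $y$ be the largest number in $[u,\max(u,\eta)]$ such that $v>P$ on $(0,y)$. Regularity makes $v$ continuous, so either $y\ge\eta$ or $v(y)=P$. The prices $v(y')$ with $y'\uparrow y$ give

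$$m(P)\ge R(y)-\alpha\,v(y).$$

Either $y=u$ or $u<y\le\eta$, so (1) gives $R(y)\ge(1-\eta)R(u)\ge(1-\eta)\pi(P)$. If $y\ge\eta$, then $\alpha v(y)\le\eta R(y)$. Otherwise $\alpha v(y)=\alpha P$. The claim follows in both cases.

Theorem 1 gives $OPT(\mathbf D')\le P+\sum_i\pi_i(P)$. Hence, for every $P\ge0$,

$$c\,OPT(\mathbf D')\le(1+n\alpha)P+\sum_im_i(P).\tag{13}$$

**Step 2.** Draw values from $\mathbf D$. Let $P$ be the second-highest value, and let $P_i\le P$ be the second-highest value among the bidders other than $i$. Missing values count as zero. Then $\mathbb E[P]\le A$ and $m_i(P)\le m_i(P_i)$.

Consider the following variant of the lookahead auction of Ronen (2001). Choose for each bidder $i$ a nearly optimal price above $P_i$. Offer her the item with probability $1/2$, for half of that price. The offer does not depend on her own bid, and at most two bidders accept. The mechanism is therefore truthful and feasible, and

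$$\sum_i\mathbb E[m_i(P_i)]\le2\,OPT(\mathbf D).$$

**Step 3.** Each $R_i$ is an infimum of affine functions $a+a'u$ with $a\ge0$. By (2), $\tilde R_i$ is an infimum of the concave functions $a\frac u{u+\alpha}+a'u$ on $[0,1-\alpha]$.

Let $D_i''$ have revenue curve $\tilde R_i((1-\alpha)u)/(1-\alpha)$. Then $D_i''$ is regular, and $\tilde q_i=(1-\alpha)q_i''$ at positive prices. Thus $\mathbf D''\succeq\mathbf D$. Moreover, every anonymous posted price earns on $\mathbf D$ at least $1-\alpha$ times what it earns on $\mathbf D''$. Since $APA(p)$ earns at least as much as posting $p$,

$$OPT(\mathbf D)\le OPT(\mathbf D'')\le\frac{e\,A}{1-\alpha}.$$

Taking expectations in (13) now gives $(1-\alpha)\,c\,OPT(\mathbf D')\le(n\alpha+1+2e)A$. The theorem follows from (6) and $1+2e<7$. $\square$

## F. Proof for Matroid Constraints

We use the fact that $f$ is concave on $\mathbb R^n_{\ge0}$ for every matroid (Dughmi et al., 2011, Claims 4.5 and 4.6).

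*Proof of Theorem 11.* **The guarantee.** Assume that $\mathbf D'$ is bounded and $\mathbf D=\mathrm{Sh}_\alpha\mathbf D'$. Let $\mathbf X$ and $\tilde{\mathbf X}$ be the vectors of profiles from Lemma 6, and put $V=\int f(\mathbf X)\,dt$ and $\tilde V=\int f(\tilde{\mathbf X})\,dt$. Let $S_t$ be the random set that defines $f(\tilde{\mathbf X}(t))$. Differentiation gives

$$G_i(t):=\partial_if(\tilde{\mathbf X}(t))=\Pr[i\notin\mathrm{span}(S_t)].$$

This function is non-decreasing, right-continuous and eventually equal to $1$. So it is the cdf of a random variable $\theta_i\ge0$. By concavity and Fubini's theorem,

$$V-\tilde V\le\int_0^\infty\sum_iG_i\,(X_i-\tilde X_i)\,dt=\sum_i\mathbb E\big[\Pi_i(\theta_i)-\tilde\Pi_i(\theta_i)\big].\tag{14}$$

Concavity and $f(0)=0$ also give

$$\sum_i\mathbb E[\tilde\Pi_i(\theta_i)]=\int_0^\infty\sum_iG_i\tilde X_i\,dt\le\tilde V.$$

The definition of density gives

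$$\sum_i\mathbb E[\theta_i]=\int_0^\infty\mathbb E\,|\mathrm{span}(S_t)|\,dt\le\kappa\tilde V.$$

Fix $\lambda\in(0,1)$. Apply (4) with $P=t/\lambda$, and use $\Pi_i(P)\le\Pi_i(t)$. This gives

$$\Pi_i(t)\le\frac{\tilde\Pi_i(t)}{1-\lambda}+\frac{\alpha t}\lambda,$$

which extends to $t=0$ by continuity. Substituting in (14) yields

$$V\le\Big(\frac1{1-\lambda}+\frac{\kappa\alpha}\lambda\Big)\tilde V.$$

For $\lambda=\sqrt{\kappa\alpha}/(1+\sqrt{\kappa\alpha})$, the factor is $(1+\sqrt{\kappa\alpha})^2$. Lemma 6 completes this part.

**The hard instance.** The upper bound is trivial if $\kappa=1$, so let $\kappa>1$. Put $\mu=1+\rho/2+\sqrt{\rho+\rho^2/4}$, which satisfies $\sqrt\mu-\sqrt\rho=1/\sqrt\mu$.

Choose a set $S$ of rank $k\ge1$ and size $\kappa k$, and a basis $B$ of $S$. In $\mathbf D'$, the bidders in $B$ have value $1$ and the bidders outside $S$ have value $0$. The $(\kappa-1)k$ bidders in $S\setminus B$ have distribution $H_w$, where $w=\mu/(\kappa-1)$. Obtain $\mathbf D$ by shifting the bidders in $S\setminus B$.

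Under $\mathbf D'$, offer a very high price to the bidders in $S\setminus B$ until one accepts. If none does, sell to $B$ at price $1$ each. This shows that $OPT(\mathbf D')\ge k(1+\mu)$.

By (5) and the AM-GM inequality, each shifted bidder has

$$\tilde\pi(1)\le\sup_{u\ge0}\Big(\frac{wu}{u+\alpha}-u\Big)\le(\sqrt w-\sqrt\alpha)^2.$$

In Theorem 1, bound the rank by $k$ for $t<1$ and by the cardinality for $t\ge1$. This gives

$$OPT(\mathbf D)\le k+k(\sqrt\mu-\sqrt\rho)^2=k(1+1/\mu).$$

The ratio is therefore at most $1/\mu$.

**The order of magnitude.** Let $\alpha\le1/16$. The guarantee gives $1/\Gamma-1=O(\sqrt{\kappa\alpha}+\kappa\alpha)$. For $\kappa\ge2$, the matching bound follows from $\mu\ge1+\max(\sqrt\rho,\rho)$ and $\rho\ge\kappa\alpha/2$. For $\kappa<2$, give one bidder the distribution $H_1$ and all others value zero. Then (5) gives $\Gamma\le(1-\sqrt\alpha)^2$, which suffices. $\square$

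## G. Proof of the Lower Bound

*Proof of Theorem 12.* Write $w=1/k$, $T=T(\rho)$, $r=e^{-T}$ and $\psi(s)=\rho/(s+\rho)^2$. Thus $b=\psi(T)$.

Under $\mathbf D'$, offer a price $p$ to the $k$ heavy-tailed bidders in turn. If all decline, sell to the last bidder at price $b$. Letting $p\to\infty$ shows that

$$OPT(\mathbf D')\ge1+b.$$

Now consider $\mathbf D$. Fix $t\ge b$, let $z=\tilde x(t)$ for a shifted bidder, and let $y=-\ln(1-z)$. The point mass contributes nothing at this $t$, so the integrand in Theorem 1 is $1-e^{-ky}$.

Suppose $z>0$. Then $z$ is an interior maximizer, and the first-order condition for (5) gives

$$t=w\Big(\frac\alpha{(z+\alpha)^2}-1\Big).$$

Since $z\le y\le z/(1-z)$, we have $0\le y-z\le zy$. Therefore

$$\frac\alpha{(z+\alpha)^2}-\frac\alpha{(y+\alpha)^2}=\frac{y-z}{(z+\alpha)(y+\alpha)}\Big(\frac\alpha{z+\alpha}+\frac\alpha{y+\alpha}\Big)\le\frac{2\alpha z}{(z+\alpha)^2}<1.$$

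It follows that $t\le w\alpha/(y+\alpha)^2=\psi(ky)$.

Let $Z$ be a standard exponential random variable. Since $\psi$ is strictly decreasing,

$$1-e^{-ky}=\Pr[Z<ky]\le\Pr[\psi(Z)>t].$$

This bound is trivial when $z=0$. For $t<b$, bound the integrand by $1$. Theorem 1 and equation (3) then give

$$OPT(\mathbf D)\le\mathbb E\big[\max(b,\psi(Z))\big]=\int_0^T\psi(s)e^{-s}\,ds+be^{-T}=r\,(1+b)\le r\,OPT(\mathbf D').\qquad\square$$
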